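# The Convergence Rate of Circulant Preconditioned Toeplitz Systems with Algebraic Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the conjugate gradient method with a circulant preconditioner solves a Hermitian Toeplitz system $A_nx=b$ whose generating function is positive, continuous, and analytic apart from finitely many algebraic singularities. Suppose there is one singularity, of order $\alpha>0$, so that the diagonals decay like $k^{-1-\alpha}$. We prove that, in exact arithmetic, the worst-case relative error after $q$ steps is
$$\exp\Big(-\tfrac{2\pi}{3}\sqrt{\alpha}\,q^{3/2}+O(q^{5/4}\log 2q)\Big).$$
This holds for the preconditioners of Strang, T. Chan and R. Chan whenever $\log n\ge c\sqrt q$. For the circulant that samples the generating function, the upper bound holds for every $n$. No sequence of positive definite circulants that clusters the spectrum at one has a better constant as $n\to\infty$. With $m$ singularities the power $3/2$ is still exact, and the constants in our two bounds differ by a factor of at most $\sqrt m$.

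**Abbreviated Title.** Toeplitz Systems with Algebraic Singularities

**Key words.** Toeplitz matrix, circulant preconditioner, superlinear convergence, Hankel matrix, rational approximation

**AMS(MOS) subject classifications.** 65F10, 65F08, 47B35, 41A20

## 1. Introduction.

This paper is concerned with the number of conjugate gradient steps needed for a Hermitian positive definite Toeplitz system $A_nx=b$ when the preconditioner $C_n$ is a circulant. The method goes back to Strang [14]. A step costs $O(n\log n)$ operations, so the total work is decided by
$$E_q(C_n)=\max_{e_0\ne0}\frac{\|e_q\|_{A_n}}{\|e_0\|_{A_n}},$$
where $e_q$ is the error after $q$ steps in exact arithmetic and $\|e\|_{A_n}^2=e^*A_ne$.

R. Chan and Strang [4] expressed the limiting spectrum of the real symmetric problem through a Hankel matrix, and obtained a rate $r^{q^2}$ for analytic generating functions $f$. R. Chan [3] treated the Hermitian problem. For Strang's circulant $S_n$ and a positive $f$ with $l+1$ derivatives, he proved that $E_{2q}\le c^q/((q-1)!)^{2l}$. He also compared $S_n$ with the circulant $T_n$ of T. Chan [6] and with a third circulant $R_n$, and showed that $S_n$ is the Hermitian circulant nearest to $A_n$ in the $l_1$ norm. R. Chan and Yeung [5] extended the factorial bound, up to logarithmic factors, to Lipschitz classes. For a function of finite smoothness, these results guarantee accuracy $\epsilon$ in $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ steps. They do not give the true rate for a given matrix, and they do not say whether another circulant would need fewer steps.

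We study both questions for positive continuous $f$ with algebraic singularities of orders $0<\alpha_1\le\dots\le\alpha_m$, in the sense of (2) below. This class contains the test problem of [3], and every positive continuous function that is piecewise analytic but not analytic. With $1/\alpha=\sum_j1/\alpha_j$, we prove that
$$-\tfrac{2\pi}{3}\sqrt{\alpha_1}\,q^{3/2}-cq^{5/4}\log 2q\ \le\ \log E_q(C_n)\ \le\ -\tfrac{2\pi}{3}\sqrt{\alpha}\,q^{3/2}+cq\log 2q\tag{1}$$
for $C_n=S_n,T_n,R_n$ and $\log n\ge c\sqrt q$, where $c$ depends on $f$ only. The lower bound also holds, for all large $n$, for every sequence of positive definite circulants that clusters the spectrum at one. For $m=1$ the leading terms agree, and the number of steps is asymptotic to
$$\Big(\frac{3\log(1/\epsilon)}{2\pi\sqrt\alpha}\Big)^{2/3}.$$

The gain over [3] and [5] comes from replacing polynomial approximation by rational approximation. The link between the latter and circulant preconditioning is due to Trefethen [15]; see also Ku and Kuo [9]. Oseledets and Tyrtyshnikov [12] showed that, for symbols with logarithmic singularities, $A_n$ is close to a circulant plus a matrix of polylogarithmic rank. Widom [16] found the root-exponential decay of the eigenvalues of positive Hankel moment matrices. These works suggest an upper bound of the form $\exp(-cq^{3/2})$. What we add is the sharp constant, the uniformity in $n$, and above all the lower bound.

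A lower bound cannot come from counting eigenvalues, because one step removes a whole group of nearly equal ones. For this reason separation of the eigenvalues is usually taken as a hypothesis; compare Beckermann and Kuijlaars [2]. Our main task is to prove it.

In §2 we estimate the spectrum for the circulant that samples $f$, and in §3 we derive the upper bound in (1). In §4 we count the singular values of the underlying Hankel matrices, and in §5 we show that enough of them are separated. The lower bound is proved in §6, and §7 contains examples.

## 2. The Spectrum for the Sampling Preconditioner.

We say that a sequence $\gamma_0,\gamma_1,\dots$ has an *algebraic tail* with exponents $0<\alpha_1\le\dots\le\alpha_m$ if
$$\gamma_k=\sum_{j=1}^m\int_0^1(\zeta_jt)^kw_j(t)\,dt+O(r^k).\tag{2}$$
Here $m\ge1$, $0<r<1$, and the $\zeta_j$ are distinct points of the unit circle. Each $w_j$ is a complex integrable function such that $w_j(t)/(1-t)^{\alpha_j}$ has a finite limit $c_j\ne0$ as $t\to1$. Then $\gamma_k=O(k^{-1-\alpha_1})$. We put
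$$\frac1\alpha=\sum_{j=1}^m\frac1{\alpha_j},\qquad\text{so that }\ \alpha\le\alpha_1\le m\alpha.\tag{3}$$

Let $A_n=[a_{j-k}]_{j,k=0}^{n-1}$ with $a_{-k}=\bar a_k$, and let $f(\theta)=\sum_ka_ke^{-ik\theta}$. *We assume throughout that the sequence $\gamma_k=a_{k+1}$ has an algebraic tail and that $0<f_{\min}\le f\le f_{\max}$.* Thus $\sigma(A_n)\subseteq[f_{\min},f_{\max}]$. The letter $c$ denotes positive constants that depend only on $f$, or on the sequence under discussion, and may change from line to line.

The part of an integral in (2) over an interval $(0,t_0)$ can be moved into the remainder. We may therefore suppose that $w_j=0$ on $(0,t_0)$ and
$$|w_j(t)-c_j(1-t)^{\alpha_j}|\le\tfrac12|c_j|(1-t)^{\alpha_j},\qquad t_0\le t<1.\tag{4}$$

We identify a vector $u$ with the power series $u(z)=\sum_{k\ge0}u_kz^k$. We write $\|u\|$ for its $l_2$ norm and $\bar u$ for the series with conjugated coefficients. For a series $F$ with bounded coefficients, let $\Lambda(F)=\sum_k\gamma_kF_k$. After a slight increase of $r$, Cauchy's estimates give
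$$\Lambda(F)=\sum_j\int_0^1F(\zeta_jt)w_j(t)\,dt+\Lambda_0(F),\qquad|\Lambda_0(F)|\le c\int_0^{2\pi}|F(re^{i\theta})|\,d\theta.\tag{5}$$

A Blaschke product of degree $d$ is, up to a unimodular constant, a product of $d$ factors $(z-z_0)/(1-\bar z_0z)$ with $|z_0|<1$. On the real diameter we use the variable $\xi$ given by $t=\tanh(\xi/2)$. Then $e^{-\xi}\le1-t\le2e^{-\xi}$ for $\xi\ge0$. The factor with zero $\tanh(y/2)$ has modulus $e^{-g(\xi-y)}$ at $t$, where
$$g(\xi)=\log\coth\frac{|\xi|}2,\qquad\int_{-\infty}^\infty g(\xi)\,d\xi=\frac{\pi^2}2.$$
Our first lemma is a form of the construction of Newman [11] and Ganelius [7].

**Lemma 1.** *For each $j$ and each $L\ge2$ there is a Blaschke product $B_j$ of degree at most $L^2/(2\pi^2\alpha_j)+cL\log L$ such that $(1-t)^{\alpha_j}|B_j(t)|^2\le e^{-L}$ for $0\le t<1$.*

**Proof:** Let $D(y)=(L-\alpha_jy)/\pi^2$ for $-\log L\le y\le L/\alpha_j$, and $D=0$ elsewhere. Let $y_1<y_2<\cdots$ be the points where $\int_{-\infty}^yD$ first reaches $1,2,\dots$. Give $B_j$ the zeros $\tanh(y_i/2)$. Its degree is at most $(L+\alpha_j\log L)^2/(2\pi^2\alpha_j)$.

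The function $g_L=\min(g,\log L)$ has total variation $2\log L$, and $\int(g-g_L)=O(1/L)$. The counting function of the $y_i$ is within one of $\int_{-\infty}^yD$, and $D=O(L)$. Integration by parts therefore gives
$$\log\frac1{|B_j(t)|}\ge\sum_ig_L(\xi-y_i)\ge\int g(\xi-y)D(y)\,dy-2\log L-c.$$
Let $\xi\ge0$, and replace $D(y)$ by $(L-\alpha_jy)/\pi^2$ on the whole line. This adds a negative amount from $y>L/\alpha_j$ and $O(1)$ from $y<-\log L$, and the integral becomes $(L-\alpha_j\xi)/2$. Hence $(1-t)^{\alpha_j}|B_j(t)|^2\le cL^4e^{-L}$. Replacing $L$ by $L+c\log L$ completes the proof. $\square$

For $1\le n<\infty$, let $G_n$ be the $n$ by $n$ Hankel matrix with entries $\sum_{l\ge0}\gamma_{j+k+ln}$, and let $G_\infty=[\gamma_{j+k}]_{j,k\ge0}$. With the convention $z^\infty=0$, we have
$$v^TG_nu=\Lambda\Big(\frac{uv}{1-z^n}\Big).\tag{6}$$

**Lemma 2.** *For any sequence with an algebraic tail and any $1\le n\le\infty$, there is a positive semi-definite $Q_n$ such that*
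$$|v^TG_nu|^2\le(u^*Q_nu)(v^*Q_nv),$$
*and whose $k$-th largest eigenvalue is at most $(2k)^ce^{-\pi\sqrt{2\alpha k}}$.*

**Proof:** By (5), (6) and the Cauchy–Schwarz inequality, we can take
$$u^*Q_nu=\sum_j\int_0^1|u(\zeta_jt)|^2\frac{|w_j(t)|}{1-t^n}\,dt+c\int_0^{2\pi}|u(re^{i\theta})|^2\,d\theta.$$
Every $u$ of length $n$ satisfies $|u(z)|^2\le\|u\|^2(1-|z|^n)/(1-|z|)$. Hence $\|Q_n\|\le c$.

Let $B(z)=z^\mu\prod_jB_j(\bar\zeta_jz)$, where $\mu=O(L)$ is such that $r^{2\mu}\le e^{-L}$. Its degree $d$ is at most $L^2/(2\pi^2\alpha)+cL\log L$. The vectors $u$ divisible by $B$ form a subspace of codimension at most $d$. For such $u$, the quotient $u/B$ is again a vector of length $n$, and it has the same norm. Applying the pointwise bound to $u/B$, we get
$$u^*Q_nu\le c\|u\|^2\Big(e^{-L}+\sum_j\int_0^1\min\{e^{-L},(1-t)^{\alpha_j}\}\frac{dt}{1-t}\Big)\le cLe^{-L}\|u\|^2.$$
For large $k$, the choice $L=\pi\sqrt{2\alpha k}-c\log k$ with a suitable $c$ makes $d<k$. The minimax principle then gives the result. Small $k$ are covered by $\|Q_n\|\le c$. $\square$

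Let $P_n$ be the circulant with entries $\sum_{l\in\mathbb Z}a_{j-k+ln}$. Its eigenvalues are the samples $f(2\pi j/n)$, so they lie in $[f_{\min},f_{\max}]$. If $J$ is the reversal matrix and $G_n$ is formed from $\gamma_k=a_{k+1}$, then
$$P_n-A_n=G_nJ+J\bar G_n.\tag{7}$$

**Theorem 1.** *For every $n$ there is a positive semi-definite $H_n$ with $-H_n\le P_n-A_n\le H_n$, whose $k$-th largest eigenvalue is at most $(2k)^ce^{-\pi\sqrt{\alpha k}}$.*

**Proof:** By (7) and Lemma 2,
$$|x^*(P_n-A_n)x|\le2|\bar x^TG_nJx|\le x^*(\bar Q_n+JQ_nJ)x.$$
Take $H_n=\bar Q_n+JQ_nJ$. By Weyl's inequality, its $k$-th eigenvalue is at most twice the $\lceil k/2\rceil$-th eigenvalue of $Q_n$. $\square$

## 3. An Upper Bound for the Convergence Rate.

The three circulants considered in [3] have entries $\sum_l\kappa_{j-k+ln}\,a_{j-k+ln}$, with the following weights.

- For $S_n$, $\kappa_k$ is $1$, $\frac12$ or $0$ according as $|k|$ is less than, equal to or greater than $n/2$.
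- For $T_n$, $\kappa_k=\max(1-|k|/n,0)$.
- For $R_n$, $\kappa_k=1$ if $|k|<n$, and $\kappa_k=0$ otherwise.

Fix $\beta=\frac12\min(\alpha_1,1)$, so that $\sum_k|k|^\beta|a_k|<\infty$. In all three cases $|1-\kappa_k|\le(2|k|/n)^\beta$. Therefore
$$\|C_n-P_n\|\le cn^{-\beta}\qquad\text{for }C_n=S_n,T_n,R_n.\tag{8}$$

Recall that $e_q=p(C_n^{-1}A_n)e_0$, where $p$ minimizes $\|e_q\|_{A_n}$ among the polynomials of degree at most $q$ with $p(0)=1$. We also use Horn's inequality [8]: the singular values of compact operators, in decreasing order, satisfy $\prod_{k\le q}s_k(XY)\le\prod_{k\le q}s_k(X)s_k(Y)$.

**Theorem 2.** *For all $n,q\ge1$,*
$$E_q(P_n)\le\exp\Big(-\frac{2\pi}3\sqrt\alpha\,q^{3/2}+cq\log2q\Big).\tag{9}$$
*If $\log n\ge c\sqrt q$, then $S_n$, $T_n$ and $R_n$ are positive definite and satisfy the same bound.*

**Proof:** Let $C_n$ be one of the four circulants and let $\delta=\|C_n-P_n\|$. By (8), we have $\delta\le\min(f_{\min}/2,e^{-\pi\sqrt{\alpha q}})$. Hence $\sigma(C_n)\subseteq[f_{\min}/2,2f_{\max}]$, and the eigenvalues $\lambda_k$ of $C_n^{-1}A_n$ are at least $f_{\min}/(2f_{\max})$. Order them so that $|1-\lambda_k|$ decreases. We may assume $q<n$, since otherwise $E_q=0$.

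As in Winther [17], take $p(\lambda)=\prod_{k\le q}(1-\lambda/\lambda_k)$. For $k\le q<l$ we have $|\lambda_k-\lambda_l|\le2|1-\lambda_k|$. Thus
$$E_q(C_n)\le c^q\prod_{k\le q}|1-\lambda_k|.$$
By Theorem 1, $C_n-A_n=(H_n+\delta I)^{1/2}U(H_n+\delta I)^{1/2}$ with $\|U\|\le1$. The numbers $|1-\lambda_k|$ are the singular values of $C_n^{-1/2}(C_n-A_n)C_n^{-1/2}$. Horn's inequality now gives
$$E_q(C_n)\le c^q\prod_{k\le q}\big((2k)^ce^{-\pi\sqrt{\alpha k}}+\delta\big).$$
In each factor $\delta$ is at most the first term, and $\sum_{k\le q}\sqrt k\ge\frac23q^{3/2}$. This proves (9). $\square$

## 4. The Singular Values of the Hankel Matrix.

In this section and the next, $\gamma_k$ is any sequence with an algebraic tail, and $\Gamma=[\gamma_{j+k}]_{j,k\ge0}$. This operator is compact on $l_2$. We write $s_1\ge s_2\ge\cdots$ for its singular values, and $N(L)$ for the number of $k$ with $s_k\ge e^{-L}$.

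Replacing $\gamma_k$ by $\bar\zeta_j^k\gamma_k$ rotates $\zeta_j$ to $1$ and leaves the singular values unchanged. After this rotation, the polynomial $\phi_\mu(z)=((1+z)/2)^\mu$ isolates the $j$-th term of (5).

**Lemma 3.** *Suppose $\zeta_j=1$. There is $\vartheta<1$ such that, for every integer $\mu\ge1$ and every series $F$ with bounded coefficients and $F\ge0$ on $(0,1)$,*
$$\int_{1-1/\mu}^1F(t)|w_j(t)|\,dt\le4|\Lambda(\phi_\mu F)|+c\,\vartheta^\mu\sup_k|F_k|.$$

**Proof:** On the circle $|z|=r$ and on the segments $[0,\zeta_i]$, $i\ne j$, we have $|1+z|/2\le\vartheta<1$. Also $|F(z)|\le\sup_k|F_k|/(1-|z|)$. Hence the terms of $\Lambda(\phi_\mu F)$ in (5) other than the $j$-th are bounded by $c\vartheta^\mu\sup_k|F_k|$.

By (4), the argument of $w_j$ is within $\pi/6$ of that of $c_j$. The $j$-th term therefore has modulus at least $\frac12\int\phi_\mu F|w_j|$. Finally, $\phi_\mu\ge\frac12$ on $[1-1/\mu,1]$. $\square$

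For one positive weight, the leading term in the next theorem is due to Widom [16]. That distinct singularities contribute additively parallels a result of Pushnitski and Yafaev [13] on singular values with power decay.

**Theorem 3.** *We have $\log(1/s_k)=\pi\sqrt{2\alpha k}+O(k^{1/4}\log2k)$. Consequently*
$$N(L)=\frac{L^2}{2\pi^2\alpha}+O(L^{3/2}\log L),\qquad L\ge2.$$

**Proof:** Lemma 2 gives $\Gamma=\bar Q_\infty^{1/2}UQ_\infty^{1/2}$ with $\|U\|\le1$. By Horn's inequality,
$$\sum_{i\le k}\log\frac1{s_i}\ge\sum_{i\le k}\pi\sqrt{2\alpha i}-ck\log2k.\tag{10}$$
We will show that
$$\log\frac1{s_k}\le\pi\sqrt{2\alpha k}+c\log2k.\tag{11}$$
This suffices. Indeed, let $\nu=\lceil k^{3/4}\rceil$, and subtract from (10) the inequalities (11) for the indices up to $k-\nu$. Since the $s_i$ decrease, we obtain
$$\nu\log(1/s_k)\ge\nu\pi\sqrt{2\alpha(k-\nu)}-ck\log2k,$$
which is the required lower bound for $\log(1/s_k)$.

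To prove (11), let $k$ be large. By the theorem of Adamjan, Arov and Krein [1], there is a Hankel operator of rank at most $k$ at distance $s_{k+1}$ from $\Gamma$. Its kernel is invariant under multiplication by $z$. By Beurling's theorem, this kernel consists of the multiples of a Blaschke product $B$ of degree at most $k$. Hence
$$|\Lambda(Buv)|\le s_{k+1}\|u\|\,\|v\|,\qquad u,v\in l_2.$$

Fix $j$, and suppose for the moment that $\zeta_j=1$. Let $y\ge\xi_0=\log2k$ and $a=\tanh(y/2)$. The function $u(z)=\sqrt{1-a^2}/(1-az)$ has norm one, and
$$u(t)^2\,dt=\frac{d\xi}{2\cosh^2((\xi-y)/2)}.$$
The series $F=(Bu)(\bar Bu)$ has coefficients of modulus at most one, and $|\Lambda(\phi_kF)|\le s_{k+1}$. Apply Lemma 3 with $\mu=k$, use (4), and undo the rotation. We find, for all $j$ and all $y\ge\xi_0$,
$$\int_y^{y+1}|B(\zeta_jt)|^2e^{-\alpha_j\xi}\,d\xi\le c(s_{k+1}+\vartheta^k)=:e^{-L}.$$
By Jensen's inequality, the integral of $\log(1/|B(\zeta_jt)|)$ over $[y,y+1]$ is at least $\frac12(L-\alpha_j(y+1))$. It is also nonnegative. Summing over $y=\xi_0,\xi_0+1,\dots$ and over $j$ gives
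$$\sum_j\int_{\xi_0}^\infty\log\frac1{|B(\zeta_jt)|}\,d\xi\ge\frac{(L-c\log k)_+^2}{4\alpha}.\tag{12}$$

We now bound the contribution of one zero $z_0$ of $B$ to the left side, following Newman [11]. Write $\bar\zeta_jz_0=\tanh((y+i\varphi)/2)$ with $y$ real and $|\varphi|<\pi/2$. The squared modulus of the corresponding factor at $\zeta_jt$ is
$$\frac{\cosh(\xi-y)-\cos\varphi}{\cosh(\xi-y)+\cos\varphi}\ge e^{-2g(\xi-y)}.$$
So $z_0$ contributes at most $\pi^2/2$ to any one of the $m$ integrals.

For all $j$ with at most one exception, $|\zeta_jt-z_0|$ is bounded below by a positive constant when $\xi\ge\xi_0$. For these $j$, the identity
$$\Big|\frac{1-\bar z_0z}{z-z_0}\Big|^2=1+\frac{(1-|z|^2)(1-|z_0|^2)}{|z-z_0|^2}$$
shows that the contribution is $O(e^{-\xi_0})=O(1/k)$.

The left side of (12) is therefore at most $\pi^2k/2+c$, and so $L\le\pi\sqrt{2\alpha k}+c\log k$. Since $\vartheta^k$ is then negligible compared with $e^{-L}$, (11) follows. $\square$

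## 5. The Separation of the Singular Values.

On the eigenspace of $\Gamma^*\Gamma$ for an eigenvalue $s^2>0$, the map $u\mapsto\overline{\Gamma u}/s$ is an antilinear isometric involution. Hence there are orthonormal vectors $\psi_k$, the Takagi vectors, with
$$\Gamma\psi_k=s_k\bar\psi_k.$$

**Lemma 4.** *We have $\|\psi_k\|_1\le cs_k^{-1/(2\alpha_1)}$. For $l\ge1$, the components of $\psi_k$ with index at least $l$ have $l_2$ norm at most $cl^{-\alpha_1}/s_k$.*

**Proof:** Let $\Gamma^{(l)}$ be $\Gamma$ with its first $l$ rows replaced by zeros. Its absolute row and column sums are at most $cl^{-\alpha_1}$, and hence so are its norms on $l_1$ and $l_2$. Write $\psi_k=\psi'+\psi''$, where $\psi'$ contains the first $l$ components. Then
$$\psi''=s_k^{-1}\,\overline{\Gamma^{(l)}(\psi'+\psi'')},$$
which gives the second assertion.

Now choose $l=O(s_k^{-1/\alpha_1})$ so that both norms are at most $s_k/2$. The right side is then a contraction in $\psi''$ on both $l_1$ and $l_2$, and the two fixed points coincide. Thus $\|\psi''\|_1\le\|\psi'\|_1\le\sqrt l$. $\square$

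Put $K=2+2/\alpha_1$. We call an index $k\le N(L)$ an *$L$-leader* if $k=1$ or $s_{k-1}-s_k\ge e^{-KL}$. The singular values of distinct $L$-leaders differ by at least $e^{-KL}$. If $L'\le L$, every $L'$-leader is an $L$-leader.

**Theorem 4.** *For $L\ge2$, the number of $L$-leaders is at least*
$$\frac{L^2}{2\pi^2\alpha_1}-cL^{3/2}\log L.$$

The idea is that each index which is not a leader yields an approximate Takagi vector that hardly feels the singularity at $\zeta_1$. The rest of the matrix can support only a limited number of such vectors.

**Proof:** We may assume that $L$ is large and $\zeta_1=1$. Let $N=N(L)=O(L^2)$. Divide $1,\dots,N$ into groups of consecutive indices, each consisting of a leader and the non-leaders that follow it. Within a group, the singular values differ by at most $Ne^{-KL}$. By Lemma 4, $\|\psi_k\|_1\le e^{L/\alpha_1}$ for $k\le N$.

Let $V$ be multiplication by $(1+z)/(1-z)$. Its matrix has ones on the diagonal and twos below it. For $u,v\in l_1$ we therefore have $\|Vu\|_\infty\le2\|u\|_1$ and
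$$u^TVv+v^TVu=2u(1)v(1).\tag{13}$$
This plays the role of the Lyapunov equations used in the spectral theory of Hankel operators; see [10]. Note also that $\Lambda(uF)=F^T\Gamma u$ for $u\in l_1$ and $F\in l_\infty$.

*Step 1: the values at $z=1$.* Let $j$ and $k$ be in the same group. The number $\omega=\Lambda(\psi_j\cdot V\psi_k)$ is symmetric in $j$ and $k$, so
$$\omega=s_j\bar\psi_j^TV\psi_k=s_k\bar\psi_k^TV\psi_j.$$
By (13), $\omega/s_j+\bar\omega/s_k=2\overline{\psi_j(1)}\psi_k(1)$. Taking imaginary parts, we get
$$\big|\operatorname{Im}\big(\overline{\psi_j(1)}\psi_k(1)\big)\big|\le\|\psi_j\|_1\|\psi_k\|_1\frac{|s_j-s_k|}{s_k}\le Ne^{-L}.$$

Consider a group of size $d\ge2$, and the real $2$ by $d$ matrix whose columns contain the real and imaginary parts of the $\psi_k(1)$. We have just bounded all its minors of order two. By the Cauchy–Binet formula, the product of its two singular values is at most $N^2e^{-L}\le1$. The smaller one is thus at most one. It follows that there are $d-1$ orthonormal vectors $u$, each a real linear combination of the $\psi_k$ of the group, with $|u(1)|\le1$.

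*Step 2: these vectors are small near the singularity.* Let $u$ be one of them, and let $s$ be the largest singular value of its group. Then
$$\|\Gamma u\|\le s,\qquad\|u\|_1\le\sqrt N\,e^{L/\alpha_1},\qquad\|\Gamma u-s\bar u\|_1\le N^{3/2}e^{L/\alpha_1-KL}.$$
Put $F=u\cdot V\bar u$. Its coefficients are at most $2\|u\|_1^2$ in modulus, and
$$F(t)=\frac{1+t}{1-t}\,|u(t)|^2\qquad\text{on }(0,1).$$
By (13),
$$\Lambda(F)=s\,\overline{u(1)}^{\,2}+(V\bar u)^T(\Gamma u-s\bar u),$$
so $|\Lambda(F)|\le s+2N^2e^{-2L}\le2s$.

Let $\mu=\lceil L^2\rceil$. The function
$$(1-\phi_\mu)\frac{1+z}{1-z}=\sum_{l=1}^\mu\Big(\frac{1+z}2\Big)^l$$
is bounded by $\mu$ in the disk. Hence $|\Lambda((1-\phi_\mu)F)|\le\mu\|\Gamma u\|\le\mu s$, and so $|\Lambda(\phi_\mu F)|\le(\mu+2)s$. In Lemma 3 the term containing $\vartheta^\mu$ is at most $e^{-L}\le s$. Therefore $\int_{1-1/\mu}^1F|w_1|\le cL^2s$. Since $F\ge L^5|u|^2$ on $[1-L^{-5},1)$, we conclude that
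$$\int_{1-L^{-5}}^1|u(t)|^2|w_1(t)|\,dt\le cL^{-3}s.\tag{14}$$

*Step 3: counting.* Let $\nu$ be the number of non-leaders. Step 1 provides $\nu$ orthonormal vectors $u$ in all. Let $U$ be the matrix whose columns are the corresponding $u/\sqrt s$, so that $\|U\|^2\le e^L$. Since $\psi_j^T\Gamma\psi_k=s_k\delta_{jk}$, the matrix $U^T\Gamma U$ is real symmetric and block diagonal. Its eigenvalues are at least $1-Ne^{L-KL}\ge\frac12$.

Write $\Gamma=\Gamma_a+\Gamma_b+\Gamma'$. Here $\Gamma_a$ and $\Gamma_b$ come from the integrals of $t^kw_1(t)$ over $[1-L^{-5},1)$ and $(0,1-L^{-5})$ respectively, and $\Gamma'$ comes from the remaining terms of (2). By (14) and the Cauchy–Schwarz inequality, the entries of $U^T\Gamma_aU$ are $O(L^{-3})$, so its norm is $O(1/L)$. Hence $\Gamma_b+\Gamma'$ has at least $\nu$ singular values that are at least $e^{-L}/4$.

Let $B$ be the Blaschke product with a zero of multiplicity $\lceil2L\rceil$ at $\tanh(l/2)$ for each integer $0\le l\le\lceil\log(2L^5)\rceil$. Since $\tanh\frac14<1/e$, we have $|B|\le e^{-2L}$ on $[0,1-L^{-5}]$. On the multiples of $B$, the norm of $\Gamma_b$ is therefore at most
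$$e^{-2L}\int_0^1\frac{|w_1(t)|}{1-t}\,dt\le\frac{e^{-L}}8.$$
This subspace has codimension $O(L\log L)$. So $\Gamma'$ has at least $\nu-O(L\log L)$ singular values that are at least $e^{-L}/8$.

If $m=1$, the entries of $\Gamma'$ decay geometrically, and it has only $O(L)$ such singular values. If $m>1$, Theorem 3 applies to $\Gamma'$ with the exponents $\alpha_2,\dots,\alpha_m$. In either case,
$$\nu\le\frac{L^2}{2\pi^2}\Big(\frac1\alpha-\frac1{\alpha_1}\Big)+cL^{3/2}\log L.$$
The number of leaders is $N-\nu$, and Theorem 3 for $\Gamma$ completes the proof. $\square$

## 6. The Optimality of the Rate.

We call a sequence of Hermitian positive definite circulants $C_n$ *clustering* if, for every $\epsilon>0$, only $o(n)$ eigenvalues of $C_n^{-1}A_n$ lie outside $(1-\epsilon,1+\epsilon)$. This is weaker than the clustering established in [3]. No bound on $C_n$ or $C_n^{-1}$ is assumed.

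We first connect the preconditioned matrices with a Hankel matrix, as was done in [4] for real symmetric systems. Since $f>0$ and $\sum|k|^\beta|a_k|<\infty$, the Wiener–Lévy theorem shows that the Fourier coefficients of $\log f$ are summable with the same weight. Exponentiating its analytic half gives $f(\theta)=|h(e^{i\theta})|^2$, where $h$ and $1/h$ are power series whose coefficients are summable with weight $(1+k)^\beta$. Let $M$ be the matrix of multiplication by $h$. Then $A_\infty=[a_{j-k}]_{j,k\ge0}=M^T\bar M$.

With $G_n$ and $\Lambda$ formed from $a_{k+1}$, define
$$\Gamma=M^{-T}G_\infty M^{-1}.$$
By (6), this is the Hankel matrix of the sequence $\Lambda(z^k/h^2)$. By (5), that sequence has an algebraic tail with weights $w_j(t)/h(\zeta_jt)^2$. The exponents are unchanged, because $h$ is continuous and nonzero on the closed disk. So §§4 and 5 apply, and from now on $s_k$ and $\psi_k$ belong to this $\Gamma$.

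**Lemma 5.** *Let $\tau=\pm s_k$, and let $d_n$ be the distance from $1+\tau$ to the spectrum of $A_n^{-1}C_n$.*

*(a) If $C_n$ is $P_n$, $S_n$, $T_n$ or $R_n$, and $n^\beta s_k\ge c$, then $d_n\le cn^{-\beta}/s_k$.*

*(b) If $C_n$ is any clustering sequence, then $d_n\to0$.*

**Proof:** Let $\psi=\psi_k$ if $\tau>0$ and $\psi=i\psi_k$ if $\tau<0$, so that $\Gamma\psi=\tau\bar\psi$. Then $v=\psi/h$ satisfies
$$G_\infty v=\tau A_\infty\bar v,\qquad f_{\max}^{-1/2}\le\|v\|\le f_{\min}^{-1/2}.$$
Truncate each of $\psi$ and $1/h$ to its first $\lfloor n/8\rfloor$ terms, and let $v_n$ be the product. It has degree less than $n/4$. By Lemma 4, $\|v-v_n\|\le cn^{-\beta}/s_k$, and $\|v_n\|_1$ is bounded in $n$.

Put $x=\bar v_n+Jv_n\in\mathbb C^n$. Its norm is bounded above and below by positive constants when $n^\beta s_k\ge c$. By (7) and the identity $JA_nJ=\bar A_n$,
$$A_nx=y+J\bar y,\qquad(P_n-A_n)x=y'+J\bar y',$$
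where $y=A_n\bar v_n$ and $y'=G_n(v_n+J\bar v_n)$. Extend these vectors by zeros. The differences $y-A_\infty\bar v_n$ and $y'-G_\infty v_n$ are obtained from $v_n$ and $\bar v_n$ by matrices whose absolute row and column sums are at most $c\sum_{l\ge n/2}|a_l|$. They are therefore $O(n^{-\beta})$. It follows that
$$\|(P_n-(1+\tau)A_n)x\|\le cn^{-\beta}/s_k.\tag{15}$$
Since $A_n^{-1/2}C_nA_n^{-1/2}$ is Hermitian, every nonzero $x'$ satisfies
$$d_n\le\frac{\|(C_n-(1+\tau)A_n)x'\|}{f_{\min}\|x'\|}.\tag{16}$$
Taking $x'=x$ and using (8) proves (a).

For (b), fix $\epsilon>0$. By the clustering hypothesis, only $o(n)$ singular values of $C_n-A_n$ exceed $\epsilon/2$. By Theorem 1 the same is true of $P_n-A_n$. So the circulant $C_n-P_n$ has only $o(n)$ eigenvalues of modulus greater than $\epsilon$. Let $\Pi$ be the orthogonal projection onto the corresponding Fourier vectors. Then
$$\|\Pi x\|^2\le\frac{\operatorname{rank}\Pi}{n}\,\|x\|_1^2\to0.$$
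Taking $x'=x-\Pi x$ in (16) and using (15), we get $\limsup d_n\le\epsilon/f_{\min}$. $\square$

**Theorem 5.** *The bound*
$$E_q(C_n)\ge\exp\Big(-\frac{2\pi}3\sqrt{\alpha_1}\,q^{3/2}-cq^{5/4}\log2q\Big)\tag{17}$$
*holds for $P_n$, $S_n$, $T_n$ and $R_n$ whenever $\log n\ge c\sqrt q$. For any clustering sequence $C_n$ and any $q$, it holds for all sufficiently large $n$.*

**Proof:** Since $E_q$ is nonincreasing in $q$, we may assume that $q$ is large. Put $L=2\pi\sqrt{\alpha_1q}$ and $\nu=\lceil(q+1)/2\rceil$. By Theorem 4 there are at least $\nu$ $L$-leaders. Let $\tau_1>\dots>\tau_\nu$ be the singular values of the first $\nu$ of them. Applying Theorem 4 at the levels $L'\le L$ gives
$$\log\frac1{\tau_i}\le\pi\sqrt{2\alpha_1i}+ci^{1/4}\log2i,\qquad1\le i\le\nu.$$
Set $\tau_{\nu+i}=-\tau_i$. Summing, we obtain
$$\prod_{i=1}^{2\nu}|\tau_i|\ge\exp\Big(-\frac{2\pi}3\sqrt{\alpha_1}\,q^{3/2}-cq^{5/4}\log q\Big).\tag{18}$$

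Any two of the $2\nu$ points $\tau_i$ are at least $e^{-KL}$ apart. Moreover, $|\tau_i-\tau_l|\ge|\tau_l|/2$ unless $\frac23|\tau_i|<|\tau_l|<2|\tau_i|$. For fixed $i$, Theorem 3 allows only $O(L^{3/2}\log L)$ such exceptions. Hence
$$\prod_{l\ne i}|\tau_i-\tau_l|\ge e^{-cL^{5/2}\log L}\prod_{l=1}^{2\nu}|\tau_l|.\tag{19}$$

Under either hypothesis on $C_n$, Lemma 5 gives eigenvalues $\rho_i$ of $A_n^{-1}C_n$ with $|\rho_i-1-\tau_i|\le e^{-KL}/4$. Thus $0<\rho_i\le c$ and $|\rho_i-\rho_l|\ge|\tau_i-\tau_l|/2$. Let $e_0$ be the sum of $2\nu$ corresponding eigenvectors, chosen orthonormal in the $A_n$ inner product. The polynomial $p$ produced by $q$ steps has degree less than $2\nu$. Lagrange's formula gives
$$1=p(0)=\sum_{i=1}^{2\nu}p(1/\rho_i)\prod_{l\ne i}\frac{\rho_i}{\rho_i-\rho_l}.$$
Consequently
$$\frac{\|e_q\|_{A_n}}{\|e_0\|_{A_n}}\ge\frac1{\sqrt{2\nu}}\max_i|p(1/\rho_i)|\ge e^{-cq}\min_i\prod_{l\ne i}|\tau_i-\tau_l|.$$
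Now (17) follows from (18) and (19). $\square$

Theorems 2 and 5 together prove (1). To restate it as a step count, let $q(\epsilon,C_n)$ be the least $q$ with $E_q(C_n)\le\epsilon$, and put
$$q_*(\epsilon)=\Big(\frac{3\log(1/\epsilon)}{2\pi\sqrt\alpha}\Big)^{2/3}.$$

**Corollary.** *Let $m=1$. As $\epsilon\to0$, the following hold.*

*(a) For $C_n=P_n,S_n,T_n,R_n$, we have $q(\epsilon,C_n)\sim q_*(\epsilon)$, uniformly for $\log n\ge c\,(\log(1/\epsilon))^{1/3}$.*

*(b) $\sup_{n\ge1}q(\epsilon,P_n)\sim q_*(\epsilon)$.*

*(c) Every clustering sequence satisfies $\liminf_{n\to\infty}q(\epsilon,C_n)\ge(1-o(1))\,q_*(\epsilon)$.*

**Proof:** For fixed $0<\eta<1$, apply Theorem 2 with $q=\lceil(1+\eta)q_*\rceil$ and Theorem 5 with $q=\lfloor(1-\eta)q_*\rfloor$. $\square$

Part (a) includes every tolerance $\epsilon=n^{-a}$ with fixed $a>0$. Part (c) shows that, for one singularity, the three preconditioners of [3] are asymptotically optimal in the number of steps among all clustering circulants. We make no claim about circulants that do not cluster the spectrum.

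## 7. Examples.

Let $f$ be positive and continuous, and analytic on each of finitely many closed arcs that cover the circle. In $a_k=\frac1{2\pi}\int f(\theta)e^{ik\theta}d\theta$, move each arc to a line $\operatorname{Im}\theta=y_0>0$. A break point $\theta_j$ leaves the term
$$\frac i{2\pi}e^{ik\theta_j}\int_0^{y_0}\big[f_+(\theta_j+iy)-f_-(\theta_j+iy)\big]e^{-ky}\,dy,$$
where $f_+$ and $f_-$ are the continuations from the right and the left. With $t=e^{-y}$ this gives (2), and $\alpha_j$ is the order of the first derivative that jumps at $\theta_j$.

For instance, $f(\theta)=\theta^4+1$ on $[-\pi,\pi]$ has $m=1$ and $\alpha=1$. The same calculation applies to $f(\theta)=1+|2\sin(\theta/2)|^s$, the symbol of an implicit step for fractional diffusion. If $s>0$ is not an even integer, it gives $m=1$ and $\alpha=s$.

The test problem in [3, §6] has $a_0=2$ and $a_k=(1+i)/(1+k)^{1.1}$ for $k>0$. Here (2) holds with $m=1$, $\zeta_1=1$, and $w_1$ a constant multiple of $t(\log(1/t))^{0.1}$. Thus $\alpha=0.1$. The estimate based on smoothness [5] gives roughly $\exp(-0.1\,q\log q)$. By (1), the true rate in the range $\log n\ge c\sqrt q$ is
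$$E_q=\exp\big(-(0.662\ldots+o(1))\,q^{3/2}\big).$$
For $\epsilon=10^{-7}$ we get $q_*\approx8.4$, while Table 1 of [3] reports six to eight steps. This comparison is only indicative, since that table concerns the residual for one right-hand side and $n\le256$.

Finally, let $f_0$ have one singularity, at $\theta=0$, with exponent $\alpha_1$, and let $f(\theta)=f_0(m\theta)$. Then $f$ has $m$ singularities with that exponent, so $\alpha=\alpha_1/m$. If $m$ divides $n$, one permutation turns both $A_n$ and $P_n$ into direct sums of $m$ copies of the matrices of order $n/m$ for $f_0$. Hence $E_q(P_n)$ is the same as for $f_0$ at order $n/m$, and the constant in the lower bound (17) is attained. In particular, $\alpha_1$ cannot be replaced by $\alpha$ in Theorem 5. We do not determine the constant for a general $f$ with $m\ge2$.
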